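# The Error Surface of the Simplest XOR Network has Local Minima as soon as an Irrelevant Input is Added

Claude

*Autonomous unpublished manuscript*

## Abstract

The network with one sigmoid hidden unit and direct connections from the inputs to the output is known to have no local minima for the XOR problem. We add $m\ge1$ binary inputs on which the desired output does not depend, so that one hidden unit still suffices for zero error. If every pattern occurs once in the training set, the error surface now has a local minimum with finite weights and output 1/2 on all patterns. This holds for every number of hidden units from 1 to $2^m-1$. Batch backpropagation with a small enough learning parameter ends at this error level from an open set of initial weights.

For one hidden unit and freely chosen multiplicities of the patterns, strict local minima are impossible for $m=1$ and possible for every $m\ge2$. Suitable multiplicities give $2^{(1-o(1))m^2}$ local minima with positive definite Hessian. For a linear output unit this exponent is optimal.

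## 1 Introduction

The inputs offered to a neural network often include some that have no bearing on the desired output. Their effect can be judged from two sides: what the network can represent, and what it can learn. We examine both for the network of Sprinkhuizen-Kuyper and Boers [11], in which the inputs are connected to one hidden unit and also directly to the output unit.

### 1.1 Representation

In [11] it is shown that this network represents XOR exactly, with desired outputs 0.1 and 0.9. Extra inputs and extra hidden units can be given weight zero. So every XOR error surface in this paper has global minimum zero, attained at finite weights.

### 1.2 Learning

The main theorem of [11] is that all stationary points with positive error are saddle points. The authors infer that backpropagation reaches zero error with probability one. Hamey [5] proved the absence of finite local minima for the XOR network with two hidden units and no direct connections.

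Counterexamples for other problems usually rest on specially chosen data. Sontag and Sussmann [10] found a local minimum for a single unit with binary inputs. Auer, Herbster and Warmuth [2] obtained $\lfloor N/n\rfloor^n$ local minima for a single unit by choosing $N$ real input vectors in dimension $n$ and their desired outputs. They also showed that a single unit has none if zero error is attainable.

For arbitrarily wide networks, local minima were constructed by Ding, Li and Sun [3] and by Petzka and Sminchisescu [8], the latter building on the splitting of units of Fukumizu and Amari [4]. Here too the data are chosen for the purpose. The general theorem of [3] also requires the inputs and their products to be linearly independent, which fails for binary inputs.

Direct connections are known to help in some settings. Shamir [9] showed, for a class of residual networks with convex error, that no local minimum is worse than the best linear predictor. Zimmermann et al. [14] use such connections to remove local minima for planar features.

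We keep the function, the transfer function and the error of [11], and add $m$ irrelevant binary inputs. The results are the following.

- One irrelevant input creates local minima, even when each pattern occurs once. For this training set, **at least $2^m$ hidden units are needed to remove all local minima**, although one represents the solution (theorem 4.1).
- For one hidden unit and arbitrary multiplicities, strict local minima first become possible at exactly two irrelevant inputs (theorems 5.1 and 6.1).
- For one hidden unit and suitable multiplicities there are $2^{(1-o(1))m^2}$ nondegenerate local minima. With a linear output unit, no other choice of desired outputs gives a larger leading exponent (theorem 6.1).

The last count has the leading exponent that [2] gives for $2^n$ freely chosen examples. Here it is reached with binary inputs and one fixed, exactly representable function.

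Section 2 defines the problem and section 3 collects properties of the transfer function. Sections 4, 5 and 6 prove the three results, and section 7 gives conclusions. Three auxiliary theorems are placed in an appendix.

## 2 The XOR problem with irrelevant inputs

There are $n=m+2$ inputs. The desired output for $x\in\{0,1\}^n$ is $t_x=0.9$ if $x_1\ne x_2$ and $t_x=0.1$ otherwise. With $k$ hidden units and $f(z)=1/(1+e^{-z})$, the output of the network is $f(A(x))$, where

$$A(x)=u_0+\sum_{i=1}^n u_ix_i+\sum_{j=1}^k v_j\,f\Big(w_{j0}+\sum_{i=1}^n w_{ji}x_i\Big).\tag{2.1}$$

The network of [11] is the case $m=0$, $k=1$. As in [11], a training set contains each pattern a positive number $a_x$ of times. We call it *balanced* if all $a_x=1$. The error is

$$E=\sum_x a_x\,\ell(A(x),t_x).$$

Unless stated otherwise, $\ell$ is any of the functions in table 1. The first is the one studied in [11].

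**Table 1: The error of one pattern**

| Name | $\ell(A,t)$ |
|---|---|
| quadratic | $\frac12(f(A)-t)^2$ |
| entropic | $t\log\frac{t}{f(A)}+(1-t)\log\frac{1-t}{1-f(A)}$ |
| linear output | $\frac12(A-f^{-1}(t))^2$ |

All three are analytic in $A$ and have the following properties, where primes denote derivatives with respect to $A$.

- **(P1)** The derivative $\ell'$ has the sign of $A-f^{-1}(t)$. At $A=f^{-1}(t)$ we have $\ell=0$ and $\ell''>0$.
- **(P2)** There is a $\gamma>0$ with $\ell'(0,0.1)=\gamma=-\ell'(0,0.9)$. Also $\ell''(0,t)>0$.

A *local minimum* is a point with finite weights and $E>0$ that has a neighbourhood without smaller error values. It is *strict* if all other points of some neighbourhood have a larger error. A minimum is *nondegenerate* if its Hessian is positive definite. A nondegenerate minimum is strict, and it persists under perturbations that are small together with their first two derivatives.

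## 3 The transfer function

We have $f(z)=\frac12+\frac12\tanh\frac z2$. The derivative $f'$ is even and strictly decreasing on $[0,\infty)$, and $f''$ is odd. We will use the identity

$$\tanh\frac{a+b}{2}=\frac{\sinh a+\sinh b}{\cosh a+\cosh b}.\tag{3.1}$$

The $r$-th derivative is $f^{(r)}=P_r(f)$, where $P_1(X)=X(1-X)$ and $P_{r+1}=X(1-X)P_r'$. The polynomial $P_r$ has degree $r+1$. By Rolle's theorem and induction it has $r+1$ simple roots in $[0,1]$, including 0 and 1. So $f^{(r)}$ has a simple real zero for every $r\ge2$.

Now consider the $r$-th difference

$$D_r(b)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(b+i\varepsilon).\tag{3.2}$$

As $\varepsilon\to0$, the function $\varepsilon^{-r}D_r$ and its derivative converge to $f^{(r)}$ and $f^{(r+1)}$, uniformly on bounded sets. Hence the simple zero persists.

**Conclusion:** *For $r\ge2$ and small $\varepsilon>0$ there is a $b$ with $D_r(b)=0$ and $D_r'(b)\ne0$. Close to it there is a $b$ where both are nonzero.*

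## 4 Local minima exist for up to $2^m-1$ hidden units

In this section the training set is balanced. We study points where the hidden units see only the irrelevant inputs. Connecting a hidden unit to $x_1$ and $x_2$ can improve the correlation with XOR. But it also creates products of relevant and irrelevant inputs, which the direct connections cannot cancel. We show that the second effect can outweigh the first in every direction.

### 4.1 A sufficient condition

Write $y\in\{0,1\}^m$ for the irrelevant inputs, and put $\xi_1=2x_1-1$ and $\xi_2=2x_2-1$. After a linear change of the weights,

$$A=g(y)+\alpha_1\xi_1+\alpha_2\xi_2+\sum_{j=1}^k v_jf\big(h_j(y)+p_j\xi_1+q_j\xi_2\big),$$

with $g$ and the $h_j$ affine. Let $\omega^2=\sum_j(p_j^2+q_j^2)$, with $\omega\ge0$.

We call a point *blind* if $\omega=0$ and $A=0$ for all patterns. All blind points have the same error $E^*>0$. For the quadratic error $E^*=0.32\cdot2^m$, which corresponds to the saddle level 0.32 of [11]. A blind point is *firm* if $E\ge E^*+c\,\omega^2$ in a neighbourhood, for some $c>0$. A firm point is thus a local minimum.

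Fix a blind point. For nearby weights write

$$A=A_0(y)+A_1(y)\xi_1+A_2(y)\xi_2+A_{12}(y)\xi_1\xi_2 .$$

By (P2) there is a $\kappa>0$, depending only on $\ell$, such that for small $A$

$$E-E^*\ \ge\ \sum_x\big(\gamma\xi_1\xi_2A+\kappa A^2\big)\ \ge\ 4\sum_y\big(\gamma A_{12}+\kappa A_1^2+\kappa A_2^2\big).\tag{4.1}$$

From here on $v_j$ and $h_j$ denote the values at the blind point. As the weights tend to that point, Taylor expansion in $p_j$ and $q_j$ gives

$$\begin{aligned}
A_1&=\alpha_1+\sum_j v_jp_jf'(h_j(y))+o(\omega),\\
A_2&=\alpha_2+\sum_j v_jq_jf'(h_j(y))+o(\omega),\\
A_{12}&=\sum_j v_jp_jq_jf''(h_j(y))+o(\omega^2).
\end{aligned}$$

Suppose that

$$1,\ f'(h_1),\dots,f'(h_k)\quad\text{are linearly independent on }\{0,1\}^m.\tag{4.2}$$

Then there is a $\nu>0$, depending only on the $h_j$, such that for all $\lambda_0,\dots,\lambda_k$

$$\sum_y\Big(\lambda_0+\sum_{j=1}^k\lambda_jf'(h_j(y))\Big)^2\ge\nu\sum_{j=1}^k\lambda_j^2 .$$

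With $\mu_j=\sum_yf''(h_j(y))$, inequality (4.1) becomes

$$E-E^*\ge4\sum_j\Big(\kappa\nu v_j^2(p_j^2+q_j^2)+\gamma\mu_jv_jp_jq_j\Big)-o(\omega^2).$$

The quadratic form on the right is positive definite if

$$2\kappa\nu|v_j|>\gamma|\mu_j|\qquad(j=1,\dots,k).\tag{4.3}$$

**Conclusion:** *A blind point satisfying (4.2) and (4.3) is firm.*

### 4.2 Two examples

For $m=k=1$ take

$$A=-2-4x_3+7f\big(\log\tfrac25+x_3\log15\big).\tag{4.4}$$

The hidden unit takes the values $2/7$ and $6/7$, so $A=0$. The values of $f'$ are $10/49$ and $6/49$, so (4.2) holds. The values of $f''$ are $\pm30/343$, so $\mu_1=0$ and (4.3) holds. Hence (4.4) is a local minimum of the simplest XOR network with one irrelevant input.

Next let $k\le\binom m2$. Give each hidden unit its own pair $\{i,l\}$, and take $h_j=\varepsilon(y_i-y_l)$ and $v_j=\varepsilon>0$. Then

$$f(h_j)=\tfrac12+\big(f(\varepsilon)-\tfrac12\big)(y_i-y_l),\qquad f'(h_j)=\tfrac14+\big(f'(\varepsilon)-\tfrac14\big)(y_i-y_l)^2 .$$

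The first function is affine, so $g$ can be chosen to make $A=0$. The second contains the monomial $y_iy_l$, which occurs for no other unit, so (4.2) holds. Since $f''$ is odd, $\mu_j=0$. These points are therefore firm, and all their weights tend to zero with $\varepsilon$.

### 4.3 The case $k<2^m$

Every function of $y$ is a unique linear combination of the monomials $y_S=\prod_{i\in S}y_i$. List the nonempty subsets of $\{1,\dots,m\}$ in order of size, and let $S_1,\dots,S_k$ be the first $k$. Take a small $\varepsilon>0$ and

$$h_j(y)=b_j+\varepsilon\sum_{i\in S_j}y_i .$$

The functions $f(h_j)$ and $f'(h_j)$ contain only monomials $y_S$ with $S\subseteq S_j$. Their coefficients of $y_{S_j}$ are $D_r(b_j)$ and $D_r'(b_j)$ respectively, where $r=|S_j|$.

We choose $b_j$ and $v_j$ in the order $j=k,k-1,\dots,1$. Let $K_j$ be the coefficient of $y_{S_j}$ in $\sum_{l>j}v_lf(h_l)$. The choices for $r\ge2$ below exist by section 3.

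- If $r\ge2$ and $K_j\ne0$, take $b_j$ with $D_r(b_j)\ne0$ and $D_r'(b_j)\ne0$. Put $v_j=-K_j/D_r(b_j)$.
- If $r\ge2$ and $K_j=0$, take $b_j$ with $D_r(b_j)=0$ and $D_r'(b_j)\ne0$. Put $v_j=1$.
- If $r=1$, take $b_j=0$ and $v_j=1$. Here $D_1'(0)=f'(\varepsilon)-f'(0)\neq0$.

Unit $j$ does not affect the coefficient of $y_{S_l}$ for $l>j$. So all monomials of degree at least two cancel in $\sum_jv_jf(h_j)$, and $g$ can be chosen to make $A=0$. The coefficients of $y_{S_1},\dots,y_{S_k}$ in the functions $f'(h_j)$ form a triangular matrix with nonzero diagonal, which gives (4.2).

All $v_j$ are nonzero. Multiplying $g$ and all $v_j$ by one large number keeps the point blind and leaves $\nu$ and the $\mu_j$ unchanged. After this, (4.3) holds as well.

### 4.4 The case $k\ge2^m$

Now no blind point is firm. If some $v_j=0$, then $p_j$ can be varied without changing $E$. Otherwise we use that the $k+1$ functions in (4.2) satisfy a relation $\lambda_0+\sum_j\lambda_jf'(h_j)=0$, with some $\lambda_j\ne0$ for $j\ge1$.

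Put $\alpha_1=\varepsilon\lambda_0$ and $p_j=\varepsilon\lambda_j/v_j$. Then $A=O(\varepsilon^2)$, and $A$ does not depend on $\xi_2$. The first order term $\sum_x\gamma\xi_1\xi_2A$ vanishes, so $E-E^*=O(\varepsilon^4)$. But $\omega^2$ is a positive multiple of $\varepsilon^2$.

Together with theorem A.2 of the appendix, this proves:

**Theorem 4.1** *Consider XOR with $m\ge1$ irrelevant inputs, the balanced training set and $k\ge1$ hidden units.*

1. *A firm blind point exists if and only if $k\le2^m-1$. For each such $k$ there is thus a local minimum with output 1/2 on all patterns.*
2. *If $k\le\binom m2$, such local minima lie in every neighbourhood of the origin.*
3. *Fix one of these minima, a momentum parameter in $[0,1)$ and a sufficiently small learning parameter. From all initial weights in some neighbourhood of the minimum, batch backpropagation converges to a point with error $E^*$.*

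## 5 With one irrelevant input no local minimum is strict

In this section $m=k=1$. The multiplicities are arbitrary, and so are the eight desired outputs in $(0,1)$. We express the conditions for a stationary point through one function of the hidden weights, whose logarithm is concave. It follows that in a local minimum the hidden unit adds nothing to what the direct connections can do.

Put $\xi_0=1$ and $\xi_i=2x_i-1$ for $i=1,2,3$. Write the input of the hidden unit as $p\cdot\xi$, with $p\in\mathbb R^4$.

Consider a local minimum and let $R_x=a_x\ell'(A(x),t_x)$. By (P1) not all $R_x$ vanish. The derivatives with respect to the $u_i$ show that $R$ is orthogonal to all affine functions. Hence

$$R_x=\xi_1\xi_2\xi_3\,(c\cdot\xi)\quad\text{for some }c\in\mathbb R^4,\ c\ne0.$$

Define

$$L(p)=\sum_x\xi_1\xi_2\xi_3\log\cosh\frac{p\cdot\xi}{2}.$$

The components of $\nabla L$ are the inner products of the hidden output $f(p\cdot\xi)$ with $\xi_1\xi_2\xi_3$, $\xi_2\xi_3$, $\xi_1\xi_3$ and $\xi_1\xi_2$. So $\nabla L$ describes the non-affine part of the hidden output. With $\partial_c$ the derivative in direction $c$, we get

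$$\frac{\partial E}{\partial v}=\partial_cL,\qquad\nabla_pE=v\,\nabla\partial_cL.\tag{5.1}$$

Multiply the four factors $\cosh(p\cdot\xi/2)$ with $\xi_1\xi_2\xi_3=1$ in pairs. The result is

$$\tfrac14\big(\cosh(p_0+p_1)+\cosh(p_2+p_3)\big)\big(\cosh(p_0-p_1)+\cosh(p_2-p_3)\big)=\tfrac14\,Q\,(1-\rho),$$

where

$$Q=\frac12\sum_{i=0}^3\cosh2p_i+2\prod_{i=0}^3\cosh p_i,\qquad\rho=\frac2Q\prod_{i=0}^3\sinh p_i .$$

Changing the sign of $p_3$ shows that the other four factors have product $\frac14Q(1+\rho)$. So $L=\log\frac{1-\rho}{1+\rho}$, and by (5.1) a stationary point satisfies

$$\partial_c\rho=0,\qquad v\,\nabla\partial_c\rho=0.\tag{5.2}$$

The function $Q$ is a positive combination of exponentials of linear functions, so $\log Q$ is convex. Where no $p_i$ vanishes, this gives

$$\partial_c^2\log|\rho|\le-\sum_i\frac{c_i^2}{\sinh^2p_i}<0.\tag{5.3}$$

In particular $\partial_c\rho$ and $\partial_c^2\rho$ cannot both vanish there.

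A point close enough to our local minimum and with the same outputs is again a local minimum, with the same $c$. We use this to exclude three cases.

- *Case 1: $v=0$.* The outputs do not depend on $p$. So $\partial_c\rho=0$ on an open set, which contradicts (5.3).
- *Case 2: $v\ne0$ and no $p_i$ is zero.* Then (5.2) contradicts (5.3) directly.
- *Case 3: $v\ne0$ and exactly one $p_i$ is zero.* Then $\nabla L$ is a nonzero multiple of the $i$-th unit vector, so $c_i=0$. Small changes of the other three components of $p$ can be compensated exactly by small changes of $v$ and $u_0,\dots,u_3$. On the hyperplane $p_i=0$ put
 $$\rho_i=\frac{\partial\rho}{\partial p_i}=\frac2Q\prod_{l\ne i}\sinh p_l .$$
 By (5.2), $\partial_c\rho_i=0$ on an open part of this hyperplane. But $\partial_c^2\log|\rho_i|<0$, as in (5.3).

So at least two of the $p_i$ vanish. Then $\nabla L=0$, the hidden output is affine, and every change of $v$ can be compensated by the direct connections. We have proved:

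**Theorem 5.1** *Consider three binary inputs, one hidden unit, arbitrary desired outputs in $(0,1)$ and arbitrary positive multiplicities. In every local minimum the output of the hidden unit is an affine function of the inputs. No local minimum is strict.*

## 6 With more irrelevant inputs there can be many strict local minima

In this section $k=1$ and $m\ge2$. We first find a curve of weights on which ten of the sixteen patterns for $m=2$ are learned exactly. Two other patterns hold the network at a point far out on this curve. There the hidden unit is almost a threshold unit, and hyperplanes spanned by the remaining inputs give rise to local minima. Saturation was also used to separate local minima in [2].

Replace $A$ by

$$\zeta=\frac{A-f^{-1}(0.1)}{f^{-1}(0.9)-f^{-1}(0.1)} .$$

This is again of the form (2.1), after an affine change of the weights. Its desired values are 0 and 1. We write $\ell_0(\zeta)$ and $\ell_1(\zeta)$ for the corresponding errors.

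### 6.1 A curve on which ten patterns are learned

Let $m=2$ and define the *level* of a pattern as

$$j=x_1+x_2+2x_3+2x_4-3\in\{-3,\dots,3\}.$$

The desired value of $\zeta$ is 1 for even $j$ and 0 for odd $j$.

**Table 2: The patterns with $j=\pm1,\pm2$**

| $j$ | Patterns | Desired $\zeta$ |
|---|---|---|
| $-2$ | 1000, 0100 | 1 |
| $-1$ | 0010, 0001, 1100 | 0 |
| $1$ | 0011, 1110, 1101 | 0 |
| $2$ | 1011, 0111 | 1 |

For $s>0$ put $C=\cosh s$, and define $b>0$ by

$$\cosh b=C+1.\tag{6.1}$$

Give the hidden unit the input $b+js$, and let $T_j=2f(b+js)-1$. By (3.1),

$$T_{\pm1}=\frac{\sinh b\pm\sinh s}{2C+1},\qquad T_{\pm2}=\frac{\sinh b\pm2C\sinh s}{C(2C+1)} .$$

Choose the weights of the output unit so that on level $j$

$$\zeta=\zeta_j=\frac{C}{C-1}\left(1-\frac{(2C+1)T_j-j\sinh s}{\sinh b}\right).\tag{6.2}$$

Then $\zeta_{\pm1}=0$ and $\zeta_{\pm2}=1$, as table 2 requires. The weight from the hidden unit to the output is

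$$v=-\frac{2C(2C+1)}{(C-1)\sinh b}.$$

Put $\delta=1/C$. Substitution of (3.1) in (6.2) also gives

$$\zeta_0=-\frac1{1+2\delta},\qquad
\zeta_{-3}=\frac{4(1+\delta)}{4-2\delta^2+\delta^3}\left(1-(1-\delta)\sqrt{\frac{1-\delta^2}{1+2\delta}}\right)=2\delta+O(\delta^2).\tag{6.3}$$

We claim that the ten values of $\zeta$ in table 2 have linearly independent gradients with respect to the eleven weights. Equivalently, the partial derivatives of $\zeta$ span all functions on these ten patterns. Since $v\ne0$, their span contains $T_j$, every affine function, and every affine function multiplied by $f'(b+js)$.

The function $x_1-x_2$ vanishes on the levels $\pm1$. The functions $x_3-x_4$ and $x_1+x_2-1$ vanish on the levels $\pm2$. Since $f'(b+js)\ne f'(b-js)$ for $j=1,2$, the span contains each of these three functions multiplied by the indicator of any one level. By table 2, on each level they span all functions once the constant is added.

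It remains to obtain all functions of $j$. The functions $1$, $j$ and $\zeta_j$ span the kernel of

$$\Lambda(g)=g_2-g_{-2}-2(g_1-g_{-1}).$$

For general $b$, identity (3.1) gives

$$\Lambda(T)=\frac{4\sinh s\,(C-1)(\cosh b-C-1)}{(\cosh b+\cosh2s)(\cosh b+C)} .$$

This has a simple zero at (6.1). Hence $\Lambda(\partial T/\partial b)\ne0$, and the claim follows.

**Conclusion:** *Near the curve (6.2), the ten patterns are learned exactly only on that curve. The sum $E_1$ of their errors has a positive definite Hessian transverse to it.*

### 6.2 The case $m=2$

Give weight 1 to the error of pattern 0000, and weight $\eta$ to that of pattern 1010. On the curve their contribution is

$$E_2(\delta)=\ell_0(\zeta_{-3})+\eta\,\ell_1(\zeta_0).$$

By (6.3) this extends analytically to $\delta=0$. At $\delta=\eta=0$, property (P1) gives

$$\frac{\partial E_2}{\partial\delta}=0,\qquad\frac{\partial^2E_2}{\partial\delta^2}=4\ell_0''(0)>0,\qquad\frac{\partial^2E_2}{\partial\delta\,\partial\eta}=2\ell_1'(-1)<0 .$$

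By the implicit function theorem, $E_2$ has a nondegenerate minimum at a point $\delta(\eta)$ with $\delta(0)=0$ and $\delta'(0)>0$. So every sufficiently large $s$ is a nondegenerate minimum of $E_2$ on the curve, for a suitable $\eta>0$.

By theorem A.1, $E_1+\varepsilon E_2$ has a nondegenerate minimum nearby in the full weight space, for small $\varepsilon>0$. Its error is positive, since $\zeta_0<0$. The minimum persists when the unused patterns get small positive coefficients and all coefficients are replaced by nearby rational numbers. Clearing denominators gives a training set.

### 6.3 The case $m>2$

Let $d=m-2$. Write a pattern as $(P,y)$, with $P\in\{0,1\}^4$ and $y\in\{0,1\}^d$. Let $u',w'\in\mathbb R^d$ be the weights from the last $d$ inputs to the output unit and the hidden unit. The patterns used so far are extended by $y=0$.

Add to $E_1$ the errors of the $d$ patterns $(1000,e_i)$, where $e_i$ is a unit vector. On the curve of section 6.1 these are learned exactly if and only if

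$$u_i'=-v\big(f(b-2s+w_i')-f(b-2s)\big).\tag{6.4}$$

Each $u_i'$ affects only one of the $10+d$ patterns in $E_1$, so their gradients remain independent. The zero set of $E_1$ is now locally a manifold $M$ with coordinates $(s,w')$.

Let $E_3$ be the sum of the errors of all patterns $(1010,y)$. On $M$,

$$\zeta(1010,y)=\zeta_0+u'\cdot y+v\big(f(b+w'\cdot y)-f(b)\big).\tag{6.5}$$

Call $c\in[0,\infty)^d$ *spanning* if the set $Y_c=\{y\in\{0,1\}^d:c\cdot y=1\}$ spans $\mathbb R^d$. There is at least one such vector, namely $(1,\dots,1)$. Their number $N_d$ is finite, because $Y_c$ determines $c$.

Fix a spanning $c$, put $w'=-bc+z$ with $|z|\le1$, and let $s\to\infty$. Then

$$b\to\infty,\qquad b-2s\to-\infty,\qquad v\to-4,\qquad\zeta_0\to-1 .$$

Since $c_i\ge0$, equation (6.4) gives $u'\to0$. In (6.5) the input of the hidden unit is $b(1-c\cdot y)+z\cdot y$, which tends to $\pm\infty$ unless $y\in Y_c$. Therefore

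$$E_3\ \longrightarrow\ \text{constant}+\sum_{y\in Y_c}\ell_1\big(3-4f(z\cdot y)\big),$$

uniformly in $z$ together with the first two derivatives.

At $z=0$ we have $3-4f(0)=1$, so each term of the sum is minimal. The Hessian there is $\ell_1''(1)\sum_{y\in Y_c}yy^{\mathsf T}$, which is positive definite. So for large $s$ the function $E_3$ has a nondegenerate minimum in $w'$ within distance 1 of $-bc$. One sufficiently large $s$ serves all spanning vectors and makes these $N_d$ minima distinct.

Choose $\eta$ for this $s$ as in section 6.2. On $M$ the function $E_2$ depends only on $s$. By theorem A.1, $E_2+\varepsilon'E_3$ has $N_d$ nondegenerate minima on $M$ for small $\varepsilon'>0$. Fix such an $\varepsilon'$. A second application shows that

$$E_1+\varepsilon(E_2+\varepsilon'E_3)$$

has $N_d$ nondegenerate minima in the full weight space for small $\varepsilon>0$. All of them have positive error on pattern $(1010,0)$. We pass to positive integer multiplicities as before. By theorem A.3, $N_d\ge2^{(1-o(1))d^2}$.

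### 6.4 An upper bound for a linear output unit

Consider the third error of table 1, with arbitrary desired outputs and multiplicities. Put $q_i=e^{-w_i}$ for the $n+1$ weights of the hidden unit, and write $q^x=q_0\prod_{i\ge1}q_i^{x_i}$. The hidden output is then $1/(1+q^x)$.

Multiply the $2n+3$ equations $\nabla E=0$ by $\prod_x(1+q^x)^3$. The resulting polynomials have degree at most 2 in the $n+2$ variables $(u,v)$, and degree at most $3(n+1)2^n$ in $q$. A nondegenerate minimum is a nonsingular, hence isolated, complex solution. By the two-homogeneous Bézout bound [6], the number of isolated solutions is at most

$$\binom{2n+3}{n+1}\,2^{n+2}\big(3(n+1)2^n\big)^{n+1}=2^{m^2+O(m\log m)} .$$

This completes the proof of:

**Theorem 6.1** *Consider XOR with $m\ge2$ irrelevant inputs and one hidden unit.*

1. *For suitable positive integer multiplicities there is a nondegenerate local minimum.*
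2. *The multiplicities can be chosen so that there are at least $2^{(1-o(1))m^2}$ nondegenerate local minima, as $m\to\infty$.*
3. *With a linear output unit there are at most $2^{m^2+O(m\log m)}$ nondegenerate local minima, whatever the multiplicities and the desired outputs.*

## 7 Conclusions

The theorem of [11] cannot be extended by even one irrelevant input. For the balanced training set, local minima occur at the error level of a network that has learned nothing. They remain for up to $2^m-1$ hidden units, while one unit represents the solution. For one hidden unit, strict local minima require exactly two irrelevant inputs. With a linear output unit, the largest possible number of nondegenerate local minima is $2^{(1+o(1))m^2}$, and XOR itself reaches this order.

The results have some limits. For $k\ge2^m$ we exclude firm blind points, but not local minima of other kinds. The multiplicities in section 6 are very unequal. Finally, theorem 4.1 gives an open set of failing initial weights for batch learning, but no estimate of its size and no statement about on-line learning.

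## APPENDIX: Some auxiliary theorems

The three arguments below are of known kinds, and are included in the form needed above. The first is the classical penalty method. The second follows [1, 7]. The third uses the connection between spanned hyperplanes and singular matrices studied in [13].

### A result on very unequal multiplicities

**Theorem A.1** *Let $F$ and $G$ be smooth near a point $\theta^*$ of a submanifold $M$. Suppose that $F$ is constant and stationary on $M$, and that its Hessian at $\theta^*$ is positive definite transverse to $M$. Suppose that the restriction of $G$ to $M$ has a nondegenerate minimum at $\theta^*$. Then for small $\varepsilon>0$ the function $F+\varepsilon G$ has a nondegenerate minimum, which tends to $\theta^*$ as $\varepsilon\to0$.*

**Proof** Choose coordinates $(p,q)$ with $\theta^*=(0,0)$ and $M=\{q=0\}$. Up to a constant, $F=q^{\mathsf T}B(p,q)q$, with $B$ smooth and $B(0,0)$ positive definite. Substitute $q=\sqrt\varepsilon\,r$. Then $(F+\varepsilon G)/\varepsilon$ converges, together with its first two derivatives, to

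$$r^{\mathsf T}B(p,0)r+G(p,0).$$

This limit has a nondegenerate minimum at $(0,0)$, which persists for small $\varepsilon$. ❑

### A result on backpropagation near a local minimum

Batch backpropagation with learning parameter $\alpha$ and momentum parameter $\beta$ is the iteration

$$d_{t+1}=-\alpha\nabla E(\theta_t)+\beta d_t,\qquad\theta_{t+1}=\theta_t+d_{t+1},\qquad d_0=0.$$

**Theorem A.2** *Let $E$ be analytic, with a local minimum at $\theta^*$. Let $0\le\beta<1$, and let $\alpha>0$ be sufficiently small. For all $\theta_0$ in a neighbourhood of $\theta^*$, the iteration converges to a point with error $E(\theta^*)$.*

**Proof** Subtract a constant, so that $E(\theta^*)=0$. On a ball of some radius $4r\le1$ about $\theta^*$ we have $E\ge0$ and a bound $K$ on the norm of the Hessian. For small $r$ the Łojasiewicz inequality $E^\mu\le C|\nabla E|$ also holds there, with some $\mu\in[\frac12,1)$. Let $\alpha K<1-\beta$, and put

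$$H_t=E(\theta_t)+\frac{|d_t|^2}{2\alpha}.$$

Suppose that $\theta_0,\dots,\theta_t$ lie within distance $r$ of $\theta^*$. Then $|d_t|\le2r$ and $|d_{t+1}|\le3r$, so $\theta_{t+1}$ lies in the ball. Taylor's theorem and $\alpha\nabla E(\theta_t)=\beta d_t-d_{t+1}$ give

$$H_t-H_{t+1}\ge\frac{1-\beta-\alpha K}{2\alpha}\big(|d_t|^2+|d_{t+1}|^2\big).$$

The Łojasiewicz inequality gives $H_t^\mu\le C'(|d_t|+|d_{t+1}|)$. If $H_t=0$, the iteration has stopped. Otherwise concavity yields

$$H_t^{1-\mu}-H_{t+1}^{1-\mu}\ge(1-\mu)H_t^{-\mu}(H_t-H_{t+1})\ge c\,|d_{t+1}|,$$

with $c>0$ independent of $t$ and $\theta_0$.

So the path up to $\theta_{t+1}$ has length at most $E(\theta_0)^{1-\mu}/c$. For $\theta_0$ close enough to $\theta^*$, it follows by induction that all iterates stay within distance $r$. The path has finite length, so it converges and $d_t\to0$. Hence $H_t\to0$. ❑

### A result on hyperplanes spanned by binary patterns

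**Theorem A.3** *The number $N_d$ of spanning vectors is at least $2^{(1-o(1))d^2}$.*

**Proof** Tikhomirov [12] proved that a uniformly random $N\times N$ matrix with entries $\pm1$ is singular with probability $(\frac12+o(1))^N$. Multiplying each row by its first entry turns the first column into ones. So $d+1$ independent random vertices of the $d$-cube are affinely dependent with probability $\pi_d=(\frac12+o(1))^d$.

Choose $d$ random vertices. They span a hyperplane with probability at least $1-\pi_d$. The expected number of vertices in their affine hull is at most $B=2^d\pi_d=2^{o(d)}$. By Markov's inequality, for large $d$ at least a third of the $2^{d^2}$ choices span a hyperplane containing at most $2B$ vertices. Each such hyperplane arises from at most $(2B)^d$ choices. So the vertices span at least $2^{(1-o(1))d^2}$ different hyperplanes.

Discard the $2d$ hyperplanes that contain a facet. By reflections $y_i\mapsto1-y_i$, each remaining one can be brought into the form $c\cdot y=\tau$ with all $c_i\ge0$. Here $\tau>0$, since for $\tau=0$ all its vertices would lie in a facet. We may therefore take $\tau=1$, and then $c$ is spanning. At most $2^d$ hyperplanes lead to the same $c$, which proves the bound. ❑
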